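# Singular Vectors of Attention Heads Need Not Align with Isotropic Features: A Tight Worst-Case Bound in a Toy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Franco, Loughridge and Crovella proved that the singular vectors of an optimal attention head align exactly with fixed, isotropic features. The teacher in their proof is itself a bilinear function of the tokens, while their informal theorem concerns a teacher that responds to the *presence* of a feature pair. We determine how much alignment survives for the presence teacher in their sampling model, with one feature pair and fixed isotropic unit features. Let $m$ be the context length, $p\le 3/4$ the feature probability and $\alpha$ the target logit. Suppose there are at least twice as many features as dimensions, the query features sum to zero, and distinct features have inner products at most $\mu$ in absolute value. Up to factors depending only on $\mu$, the worst-case cosine between singular vectors and features is

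$$(1+\tau)e^{-\mu\tau},\qquad \tau=\min\Big\{\alpha,\ \frac{2\log\min(m,1/p)}{1+\mu}\Big\}.$$

For rare features and sharp targets this is of order $m^{-2\mu/(1+\mu)}\log m$. In the extremal example, as $\tau$ grows, the optimal head has rank one, fits its target almost perfectly, and aligns with a feature that plays no part in the target. If the features need not sum to zero, the worst-case cosine is zero for every $m$ and $\alpha$.

## 1 Introduction

A growing line of interpretability work reads features off the singular vectors of an attention head's QK matrix $\Omega=W_Q^\top W_K$ (Merullo et al., 2024; Franco & Crovella, 2024). Franco, Loughridge & Crovella (2026), whom we cite as FLC, call the underlying phenomenon *singular vector–feature (SVF) alignment* and give it a theoretical basis. For a head that attends to one feature pair, they prove exact alignment when features are isotropic, and an error bound that depends only on the departure from isotropy.

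Their proof uses a teacher built from two linear feature detectors. A head can copy such a teacher exactly. Their informal theorem and their experiments concern a teacher that knows which features are actually present. Under superposition a head generally cannot copy this teacher, so the loss function decides which errors it makes.

> **Research Questions.** If the target depends on the presence of a feature pair, how much alignment does isotropy guarantee? Which other quantities control it?

We answer with a construction and a matching bound. Our setting is the sampling model of FLC's theorems, with $N\ge 2D$ fixed, exactly isotropic unit features in $\mathbb R^D$, feature probability $p\le3/4$, and one feature pair of interest.

> **Main Results.**
> - For centered features with coherence at most a fixed $\mu>0$, worst-case alignment is of order exactly $(1+\tau)e^{-\mu\tau}$.
> - For rare features and sharp targets, it therefore decays as a power of the context length.
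> - The failure can look like success. For large $\tau$, the only left singular vector of the optimal head can nearly coincide with a feature unrelated to the target.
> - Without centering, no positive guarantee holds, even for target logit $1$ and two keys.

FLC's formal theorems are correct for their teacher. Our results show that they do not carry over to the presence teacher, and identify the best bound that does.

## 2 Background

FLC's Theorem 1, Corollary 1 and Theorem 2 are the closest earlier results. Context length, feature probability and target logit do not appear in their alignment bounds. Lee et al. (2026) study a different toy head and observe feature splitting and superposition in its QK space.

It is well known that a direction that reads a feature can differ from the direction that encodes it. Haufe et al. (2014) explain this through suppression of correlated noise, and correct for it by multiplying by the covariance. Clark et al. (2026) show that whitening can leave weight on a suppressor coordinate. Garg, Kleinberg & Peng (2026) construct accurate probes that are almost orthogonal to their features, using highly correlated features. None of these three works bounds the alignment of a loss-minimizing attention head. In our examples the token covariance is a multiple of the identity, so a covariance correction changes nothing, and the features can be nearly orthogonal.

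We borrow three ideas. Elhage et al. (2022) observe that a nonlinearity can make negative interference much cheaper than positive interference. Long & Servedio (2010) mislead convex losses with a small planar configuration of points. Ruud (1983) and Li & Duan (1989) show that a misspecified regression finds the right direction when certain conditional means are linear. Lemma 6 below adapts Li and Duan's Jensen argument.

## 3 Methods

**Tokens.** The query features are unit vectors $x_1,\dots,x_N\in\mathbb R^D$, and the key features are unit vectors $y_1,\dots,y_N\in\mathbb R^D$. They are the columns of $X$ and $Y$. As in FLC's analysis, the query and the keys are

$$r=\sum_i a_ix_i,\qquad s_j=\sum_l b_{jl}\,y_l\quad(j=1,\dots,m),$$

where all $a_i$ and $b_{jl}$ are independent Bernoulli$(p)$ variables.

**Teacher and loss.** The presence teacher gives key $j$ the logit $\alpha a_1b_{j1}$. The head gives it the logit $\ell_j=r^\top\Omega s_j$. Write $\operatorname{sm}$ for the softmax over $j$. Minimizing cross-entropy is the same as minimizing the excess loss

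$$K_\alpha(\Omega)=\mathbb E\,\mathrm{KL}\big(\operatorname{sm}(\alpha a_1b_{j1})\,\big\|\,\operatorname{sm}(\ell_j)\big).$$

**Standing assumptions.** Throughout, $m\ge2$, $0<p\le3/4$, $0<\alpha<\infty$, and the features are isotropic:

$$XX^\top=YY^\top=RI,\qquad R=N/D\ge2 .$$

The minimizer $\Omega^\star$ then exists and is unique (Lemma 4).

FLC's formal teacher has logits proportional to $(x_1^\top r)(y_1^\top s_j)$ in this setting. Since $\sum_{i\ge2}(x_1^\top x_i)^2=R-1>0$, it responds to features other than $x_1$, which the presence teacher ignores.

**Feature geometry.** The features are *centered* if $\sum_i x_i=0$. For $0<\mu\le1$, they are *$\mu$-coherent* if $|x_i^\top x_{i'}|\le\mu$ and $|y_i^\top y_{i'}|\le\mu$ whenever $i\ne i'$.

**Alignment.** Given an SVD $\Omega=\sum_k\sigma_ku_kv_k^\top$, define

$$\operatorname{align}(\Omega)=\max_{k:\ \sigma_k>0}\ \min\{|u_k^\top x_1|,\ |v_k^\top y_1|\}.$$

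Any singular pair that contributes to attention may supply the match. Finally, put

$$\bar m=\min\{m,1/p\},\qquad \tau=\min\Big\{\alpha,\ \frac{2\log\bar m}{1+\mu}\Big\}.$$

## 4 Worst-Case Alignment Decays with Context Length

**Why would a head abandon its feature?** The following account is heuristic. Measure loss in units of $p^2$, and consider the aligned head $hx_1y_1^\top$. If $h<\alpha$, it leaks attention to wrong keys, at a cost of up to about $\bar m^2e^{-h}$. It also responds to any query feature that has overlap $\mu$ with $x_1$, at a cost of about $e^{\mu h}$. The best compromise is $h\approx\tau$, which costs about $e^{\mu\tau}$.

A spurious *negative* logit $-z$ costs only about $z$. Suppose the features resembling $x_1$ all lean very slightly toward another feature $x_2$. The head can then reduce its false responses by placing a large negative weight on $x_2$. It will accept a weight of order $e^{\mu\tau}$ there, while its weight on $x_1$ stays near $\tau$.

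Our first theorem says that nothing worse can happen. Formal statements and proofs are in Appendix A.

**Theorem 1 (Informal).** *For centered, $\mu$-coherent isotropic features, the optimal head has alignment at least a constant times $\mu^2(1+\tau)e^{-\mu\tau}$.*

**A feature set that attains the bound.** The second theorem realizes the mechanism with exactly isotropic features. As in FLC's toy model, queries and keys share one feature set.

**Theorem 2 (Informal).** *Fix $\mu$ and let $\tau$ be large. For some centered, $\mu$-coherent isotropic feature set, the optimal head has rank one and removes almost all of the excess loss of uniform attention. Its left singular vector is within angle $O_\mu(\tau e^{-\mu\tau})$ of the line through a decoy feature orthogonal to $x_1$.*

The head does respond to the decoy, so the singular vector reports something true about the weights. But an analyst who matched it to a feature would find an excellent match, and would name a feature on which the target does not depend.

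> **Results: Centered, $\mu$-Coherent Features.** For fixed $\mu$, worst-case alignment is of order $(1+\tau)e^{-\mu\tau}$. In particular, it is of order
> - $m^{-2\mu/(1+\mu)}\log m$ when $p\le1/m$ and $\alpha\ge2\log m$;
> - $(1+\alpha)e^{-\mu\alpha}$ when $\bar m\ge e^\alpha$.

## 5 A Nonzero Mean Removes Every Guarantee

FLC raise the possibility that overrepresented "cone directions", arising from anisotropy, disturb alignment. A similar effect occurs under exact isotropy. Reversing the sign of a feature leaves $XX^\top$ unchanged, so isotropy allows many features to lean the same way. The mean query is then long, and the head must be nearly orthogonal to it. If $x_1$ is nearly parallel to the mean, the head is nearly orthogonal to $x_1$ too.

**Theorem 3 (Informal).** *For any $m$, $p$, $\alpha$ and $\mu$ allowed in Section 3, there are uncentered, $\mu$-coherent isotropic features for which the alignment of the optimal head is arbitrarily small.*

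The case $\alpha=1$ shows that the informal version of FLC's Theorem 1, and its corollary, fail if "present" is read literally.

## 6 Discussion

FLC find that jointly trained features of interest become orthogonal to the other features, and they regard this as unnecessary for single-pair alignment. Our results give orthogonalization a larger role. If $x_1$ and $y_1$ are orthogonal to all other features in their sets, then $\alpha x_1y_1^\top$ has zero excess loss and alignment is exact. With any fixed positive coherence, worst-case alignment tends to zero as $\tau$ grows.

**Limitations.** These are worst-case results for fixed features with binary strengths and an unregularized population loss. They do not say that learned or typical features behave like our examples, and they do not conflict with FLC's experiments. We have not optimized the constants or the dimension of the examples. The two bounds match for fixed $\mu$. How quickly $\mu$ must shrink for alignment to approach $1$ remains open.

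## 7 Conclusions

When a head must approximate a presence target, isotropy alone does not secure SVF alignment. In the model studied here, centering restores a guarantee, and for fixed coherence $\mu$ the best possible guarantee is of order $(1+\tau)e^{-\mu\tau}$. A stronger theorem must use further information about the features or about training.

## Appendix A: Theoretical Results

### A.1 Roadmap to the Theorems

- **Theorem 1** compares the optimal head with aligned heads. Lemma 3 shows that a suitable aligned head has small loss, and Lemma 4 shows that small loss forces a small norm.
- **Theorem 2** specifies features through their projections onto $\mathbb R^3$. Lemma 5 completes them to an isotropic set, and Lemma 6 shows that the optimal head has rank at most one.
- **Corollary 1** combines the two bounds.
- **Theorem 3** applies Lemmas 5 and 6 to an uncentered set.

### A.2 Setting

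The standing assumptions of Section 3 apply. The letters $c,C$ denote positive absolute constants, and $c_\mu,C_\mu$ denote positive constants depending only on $\mu$. Their values may change between lines.

For $\beta\ge0$, let $K_\beta$ be the excess loss with target logit $\beta$. The KL divergence is convex in the head's logits and unchanged when a constant is added to all of them.

Let $\phi(x)=e^x-1-x$. The ratio $\phi(x)/x^2=\int_0^1(1-v)e^{vx}\,dv$ increases on $\mathbb R$. For $x\le0$ we have $\phi(x)\le\min\{|x|,x^2/2\}$.

Put $b=(b_{11},\dots,b_{m1})$, $B=\sum_jb_{j1}$, $\lambda=pR$, and

$$A(h)=\mathbb E\log\Big(1-\frac Bm+\frac Bme^h\Big),\qquad w_h=\frac{Be^h}{m-B+Be^h}.$$

Then $A'(h)=\mathbb Ew_h$, $A'(0)=p$, and $A''(h)=\mathbb E[w_h(1-w_h)]>0$. Define

$$d(g,h)=\mathbb E\,\mathrm{KL}(\operatorname{sm}(gb)\|\operatorname{sm}(hb))=A(h)-A(g)-A'(g)(h-g)=\int_g^h(h-v)A''(v)\,dv. \tag{1}$$

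If a unit interval $I$ lies between $g$ and $h$, then $d(g,h)\ge\frac12\min_IA''$.

### A.3 Lemmas

**Lemma 1.** *Let $\delta_\beta=A'(\beta)-p$. Then*

$$K_\beta(\Omega)=K_\beta(0)+K_0(\Omega)-\delta_\beta\,\big(p(1-p)x_1+p\,\mathbb Er\big)^\top\Omega y_1 .$$

*Proof.* Let $\pi$ be the teacher's distribution. Expanding the divergences gives

$$K_\beta(\Omega)-K_0(\Omega)=K_\beta(0)-\mathbb E\sum_j(\pi_j-1/m)\,r^\top\Omega s_j .$$

The weights $\pi_j-1/m$ sum to zero, vanish when $a_1=0$, and are independent of the $b_{jl}$ with $l\ge2$. So the expectation equals $\delta_\beta\,\mathbb E[a_1r]^\top\Omega y_1$. Finally, $\mathbb E[a_1r]=p(1-p)x_1+p\,\mathbb Er$. ∎

**Lemma 2.**

(a) *$d(g,g+\xi)\le A'(g)\phi(\xi)$ for all real $g,\xi$.*

(b) *If $h\le g$, then $d(g,h)\le2p\bar m^2e^{-h}$.*

(c) *If $\bar m\ge32$, then $A''(h)\ge cp\min\{e^h,\bar m^2e^{-h}\}$ for all real $h$.*

*Proof.* (a) Given $b$, the divergence is $\log(1-w_g+w_ge^\xi)-w_g\xi\le w_g\phi(\xi)$.

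(b) The divergence vanishes if $B=0$. Otherwise the likelihood ratio is at most $1/w_h$, so the divergence is at most $\log(1/w_h)\le e^{-h}m/B$. The expectation of $\mathbf 1_{B\ge1}/B$ is at most $\Pr(B\ge1)\le pm$. It is also at most $2\,\mathbb E[1/(B+1)]\le2/(pm)$.

(c) The event $1/2\le\bar mB/m\le16$ has probability at least $p\bar m/16$. Indeed, if $pm\le1$, it contains $\{B=1\}$, which has probability at least $pm/e$. If $pm>1$, then $\mathbb EB^2\le2(pm)^2$, and the Paley–Zygmund and Markov inequalities give probability at least $1/8-1/16$.

On this event the odds $o=w_h/(1-w_h)$ lie in $[e^h/(2\bar m),\,32e^h/\bar m]$. Now use $w_h(1-w_h)\ge\frac14\min\{o,1/o\}$. ∎

**Lemma 3.** *Suppose the features are centered. Let $M=X^\top\Omega Y$ and $h=M_{11}$, and assume $0\le h\le\beta$. Put $S_l=\sum_{i:\,(i,l)\ne(1,1)}\phi(M_{il})$. Then*

$$K_\beta(\Omega)\le\mathbf 1_{h<\beta}\,p^2\big(2\bar m^2e^{-h}+h\big)+p^3h^2+2p\sum_l\big(e^{pS_l}-1\big).$$

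*Proof.* Let $g_l=\sum_ia_iM_{il}$. Then $\ell_j=g_1b_{j1}+\epsilon_j$, where $\epsilon_j=\sum_{l\ge2}g_lb_{jl}$. With $\pi$ the teacher's distribution and $\pi'=\operatorname{sm}(g_1b)$,

$$\mathrm{KL}(\pi\|\operatorname{sm}(\ell))=\mathrm{KL}(\pi\|\pi')+\log\sum_j\pi'_je^{\epsilon_j}-\sum_j\pi_j\epsilon_j .$$

Given $a$ and $b$, the $\epsilon_j$ are identically distributed. They have mean $p\sum_{l\ge2}g_l$ and satisfy $\log\mathbb Ee^{\epsilon_j}\le p\sum_{l\ge2}(e^{g_l}-1)$. By Jensen's inequality, the last two terms together have conditional mean at most $p\sum_{l\ge2}\phi(g_l)$.

Centering makes every column of $M$ sum to zero. So for $l\ge2$ we have $\mathbb Eg_l=0$ and $\mathbb Ee^{g_l}\le e^{pS_l}$, which gives $\mathbb E\phi(g_l)\le e^{pS_l}-1$.

For the first term, write $g_1=ha_1+\xi$, with $\xi$ independent of $a_1$. Then $\mathbb E\xi=-ph$ and $\mathbb Ee^\xi\le e^{pS_1-ph}$, so

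$$\mathbb E\phi(\xi)\le e^{-ph}(e^{pS_1}-1)+\phi(-ph)\le e^{pS_1}-1+p^2h^2/2 .$$

We have $\mathbb E\,\mathrm{KL}(\pi\|\pi')=(1-p)\mathbb Ed(0,\xi)+p\,\mathbb Ed(\beta,h+\xi)$. By (1),

$$d(\beta,h+\xi)=d(\beta,h)+d(h,h+\xi)-(A'(\beta)-A'(h))\xi .$$

Lemma 2(a,b) and $0\le A'\le1$ now give

$$\mathbb E\,\mathrm{KL}(\pi\|\pi')\le2p\,\mathbb E\phi(\xi)+\mathbf 1_{h<\beta}\,p\,(2p\bar m^2e^{-h}+ph).$$

Adding the bounds proves the lemma. ∎

**Lemma 4.** *Let $\Delta=\sum_{l\ge2}(b_{1l}-b_{2l})y_l$, $Z=r^\top\Omega\Delta$ and $F=\|\Omega\|_F$. For every $\beta\ge0$,*

$$K_\beta(\Omega)\ge\tfrac19\,\mathbb E\log\cosh(Z/2), \tag{2}$$

*and $K_\beta$ has a unique minimizer. If the features are centered, then*

$$K_\beta(\Omega)\ge\frac{c\lambda^2F^2}{1+(1+\lambda)F}. \tag{3}$$

*Proof.* Split the keys into two classes by the value of $b_{j1}$. With probability at least $1/9$, neither class has exactly one element. For $m=2$ this probability is at least $1/2$. For $m\ge3$, each of $\Pr(B=1)$ and $\Pr(B=m-1)$ is at most $(1-1/m)^{m-1}\le4/9$.

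The teacher is uniform within each class. By the chain rule, the divergence is at least a convex combination of the within-class divergences. In a class with at least two keys, concavity of the logarithm gives

$$\log\operatorname{avg}_je^{\ell_j}-\operatorname{avg}_j\ell_j\ \ge\ \operatorname{avg}_{j\ne j'}\log\cosh\frac{\ell_j-\ell_{j'}}2 .$$

Given $a$ and $b$, each difference $\ell_j-\ell_{j'}$ has the law of $Z$ given $a$. This proves (2).

Next, $\mathbb E\Delta\Delta^\top=2p(1-p)(RI-y_1y_1^\top)\succeq(\lambda/4)I$ and $\mathbb Err^\top\succeq(\lambda/4)I$. Hence $\mathbb EZ^2\ge\lambda^2F^2/16$. The sample space is finite, so (2) shows that $K_\beta\to\infty$ as $F\to\infty$. Every nonzero matrix produces nonconstant logits with positive probability, so $K_\beta$ is strictly convex. It therefore has a unique minimizer.

For any bounded random variable $V$ that is not almost surely zero, Cauchy–Schwarz gives

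$$\mathbb E\log\cosh(V/2)\ge c\,\mathbb E\frac{V^2}{1+|V|}\ge\frac{c\,(\mathbb EV^2)^2}{\mathbb EV^2+\mathbb E|V|^3}\ge\frac{c\,\mathbb EV^2}{1+\sqrt{\mathbb EV^4/\mathbb EV^2}}. \tag{4}$$

The coefficients in $\Delta$ are independent with mean zero, and their second and fourth moments are at most $2p$. So for every unit vector $v$,

$$\mathbb E(v^\top\Delta)^4\le3(2\lambda)^2+2\lambda\le12\lambda(1+\lambda). \tag{5}$$

For centered features $r=\sum_i(a_i-p)x_i$, so (5) also holds for $r$. Minkowski's inequality in $L^2$, applied to $\|\Omega^\top r\|^2=\sum_k\sigma_k^2(u_k^\top r)^2$, gives $\mathbb E\|\Omega^\top r\|^4\le12\lambda(1+\lambda)F^4$. Thus $\mathbb EZ^4\le144\lambda^2(1+\lambda)^2F^4$. Now (3) follows from (2) and (4). ∎

The next lemma uses a standard device, random rows of a Hadamard matrix. From here on, let $k=\lceil2/\mu^2\rceil$, so that $k\ge1+1/\mu$.

**Lemma 5.** *Consider a finite list of pairs $(n_q,\gamma_q)$, with $n_q$ a positive integer and $\gamma_q\in\mathbb R^3$. Suppose it consists of $(1,e_1),(1,e_2),(1,e_3)$ and further pairs with $n_q\ge k$ and $\|\gamma_q\|\le\mu$. Suppose also that $\sum_qn_q\gamma_q\gamma_q^\top=R_0I_3$ with $R_0\ge2$. Append six padding pairs $(k,\pm\varepsilon e_i)$, $i=1,2,3$.*

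*For arbitrarily small values of $\varepsilon\ge0$, there is a $\mu$-coherent isotropic set of unit vectors in some $\mathbb R^D\supset\mathbb R^3$, with $R=R_0+2k\varepsilon^2$, that consists of:*

- *for each pair, a group of $n_q$ features whose average is $\gamma_q$, each of which projects onto $\mathbb R^3$ as $\gamma_q$;*
- *filler features that are orthogonal to $\mathbb R^3$ and sum to zero.*

*Proof.* Let $N_0=\sum_qn_q$, including the padding. For a large $J=2^\nu$, put $N=N_0+J$, $D=\lfloor N/R_0\rfloor$ and $R=N/D$. Define $\varepsilon$ by $R=R_0+2k\varepsilon^2$. Then $\varepsilon\to0$ as $J\to\infty$.

Give each group with $n_q>1$ its own block of $n_q-1$ coordinates outside $\mathbb R^3$. Its features are $\gamma_q+\sqrt{1-\|\gamma_q\|^2}\,v$, where $v$ runs over the unit vertices of a regular simplex centered at the origin of that block. Inner products within a group lie in $[-1/(n_q-1),\|\gamma_q\|^2]$. Between groups they equal $\gamma_q^\top\gamma_{q'}$. All are at most $\mu$ in absolute value.

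The sum of $xx^\top$ over the group features is diagonal. It equals $R$ on $\mathbb R^3$, equals $(1-\|\gamma_q\|^2)n_q/(n_q-1)\le2\le R$ on block $q$, and is zero elsewhere. For $i>3$, let $\rho_i\ge0$ be the amount by which its $i$th diagonal entry falls short of $R$. Taking traces gives $\sum_i\rho_i=J$. All but at most $N_0$ of the $\rho_i$ equal $R$.

For large $J$ we have $D-3<J$, so we can choose distinct nonzero $\omega_4,\dots,\omega_D\in\mathbb F_2^\nu$. For each $v\in\mathbb F_2^\nu$, add a filler with coordinates $\sqrt{\rho_i/J}\,(-1)^{\omega_i\cdot v}$ for $i>3$. The fillers are unit vectors. By orthogonality of characters, they sum to zero and contribute exactly $\operatorname{diag}(\rho_i)$ to the sum of $xx^\top$. Their inner products with group features are at most $\sqrt{RN_0/J}$ in absolute value.

Finally, choose the $\omega_i$ uniformly without replacement. Hoeffding (1963) shows that a sum of $n$ draws without replacement from a population in $[-1,1]$ deviates from its mean by at least $x$ with probability at most $2e^{-x^2/(2n)}$. By a union bound, some choice has

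$$\Big|\sum_i(-1)^{\omega_i\cdot v}\Big|\le1+2\sqrt{J\log J}\qquad\text{for all }v\ne0 .$$

Inner products between distinct fillers then tend to zero as $J\to\infty$. ∎

We use such a set for both queries and keys, indexed so that $x_1=e_1$, $x_2=e_2$ and $y_1=e_3$. Let $P=\operatorname{span}(e_1,e_2)$, and let $\Pi$ be the orthogonal projection onto $P$.

**Lemma 6.** *Suppose each $\gamma_q$ in Lemma 5 lies in $P$ or is a multiple of $e_3$. Then $\Omega^\star=ue_3^\top$ for some $u\in\mathbb R^D$. If the set is centered, then $u\in P$.*

*Proof.* Condition on $a$ and, for each key, on the number of active features in each group whose $\gamma_q$ is a nonzero multiple of $e_3$. This determines the teacher. Features within a group are exchangeable and have average $\gamma_q$, so the conditional mean of $s_j$ is $e_3e_3^\top s_j$ plus a fixed vector. That vector shifts all logits equally. Jensen's inequality gives $K_\alpha(\Omega e_3e_3^\top)\le K_\alpha(\Omega)$, and uniqueness gives $\Omega^\star=\Omega^\star e_3e_3^\top$.

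For the second claim, condition on all key indicators and on the query's counts in the groups with $0\ne\gamma_q\in P$. The conditional mean of $r$ is $\Pi r$ plus a fixed vector, which is zero because $\mathbb Er=0$. The same argument gives $\Omega^\star=\Pi\Omega^\star$. ∎

### A.4 Results

**Theorem 1 (Guaranteed Alignment).** *If the features are centered and $\mu$-coherent, then for every SVD of $\Omega^\star$,*

$$\operatorname{align}(\Omega^\star)\ge c\,\mu^2(1+\tau)e^{-\mu\tau}.$$

*For any $H\ge1$, the same bound holds for every global minimizer among matrices of rank at most $H$.*

*Proof.* Let $\Omega_h=hx_1y_1^\top$. The only property of $\Omega^\star$ that we use is

$$K_\alpha(\Omega^\star)\le K_\alpha(\Omega_h)\qquad\text{for all }h\ge0. \tag{6}$$

Put $t=x_1^\top\Omega^\star y_1$ and $F=\|\Omega^\star\|_F$. The function $K_0$ is smooth, nonnegative and zero at $0$. By Lemma 1, $K_\alpha(\Omega_h)$ therefore has negative derivative at $h=0$. Hence $K_\alpha(\Omega^\star)<K_\alpha(0)$, and Lemma 1 gives $t>0$.

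The matrices $\Omega^\star$ and $\Omega_t$ have the same linear term in Lemma 1. So (6) with $h=t$ remains true for every target logit. In particular,

$$K_t(\Omega^\star)\le K_t(\Omega_t). \tag{7}$$

By Cauchy–Schwarz and the inequality $x^2y^2\le\min\{x^2,y^2\}(x^2+y^2)$,

$$t\le F\Big(\sum_{i:\,\sigma_i>0}(u_i^\top x_1)^2(v_i^\top y_1)^2\Big)^{1/2}\le\sqrt2\,F\operatorname{align}(\Omega^\star).$$

It therefore suffices to show that

$$F/t\le C\mu^{-2}e^{\mu\tau}/(1+\tau). \tag{8}$$

*Loss of an aligned head.* Let $G(h)=\phi(\mu h)/\mu^2$. For $h>0$, the ratio $G(h)/h^2$ increases, and $h^2/2\le G(h)\le\phi(h)$. Every entry of $M=X^\top\Omega_hY$ other than $M_{11}$ is at most $\mu h$. For these entries,

$$\phi(M_{il})\le(x_1^\top x_i)^2(y_1^\top y_l)^2G(h).$$

Thus $pS_l\le\lambda G(h)(y_1^\top y_l)^2$. By convexity, $e^{pS_l}-1\le(y_1^\top y_l)^2(e^{\lambda G(h)}-1)$. Also $p^3h^2\le2\lambda^2G(h)$. For $0\le h\le\beta$, Lemma 3 gives

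$$K_\beta(\Omega_h)\le\mathbf 1_{h<\beta}\,p^2(2\bar m^2e^{-h}+h)+4\lambda\big(e^{\lambda G(h)}-1\big). \tag{9}$$

*Case $\lambda>1$.* By Lemma 2(b), $K_\alpha(\Omega^\star)\le K_\alpha(0)=p\,d(\alpha,0)\le2$. Then (3) gives $\lambda F\le C$. Since $t\le F$, we get $G(t)\le Ct^2$ and $\lambda G(t)\le C$. Now (3), (7) and (9) give $c\lambda^2F^2\le C\lambda^2t^2$. So $F/t\le C$. This implies (8), because $e^{\mu\tau}\ge\mu(1+\tau)$.

*Case $\lambda\le1$.* Define $h_0>0$ by $G(h_0)=1/\lambda$, and let $h_1=2\log\bar m/(1+\mu)$. Then $h_0>1$ and $h_1\ge\log(4/3)$. Let

$$h=\min\{t,\alpha,h_0,h_1\}.$$

Take $\beta=t$ if $h=t$, and $\beta=\alpha$ otherwise. By (7) or (6), $K_\beta(\Omega^\star)\le K_\beta(\Omega_h)$.

Since $\lambda G(h)\le1$, the last term of (9) is at most $8\lambda^2G(h)$. The first term is present only if $h\in\{h_0,h_1\}$. In that case $h\ge\log(4/3)$, so both $h$ and $e^{\mu h}=1+\mu h+\mu^2G(h)$ are at most $CG(h)$. We use $p\le\lambda$ and $p\bar m\le1$.

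- If $h=h_1$, then $p^2\bar m^2e^{-h}=p^2e^{\mu h}\le C\lambda^2G(h)$.
- If $h=h_0$, then $p^2\bar m^2e^{-h}\le e^{-h}\le1/G(h)=\lambda^2G(h)$.

In every case $K_\beta(\Omega^\star)\le C\lambda^2G(h)$. By (3), $F\le C(\sqrt{G(h)}+G(h))$. Since $h\le t$, $h\le\tau$, and $G(h)/h^2$ increases,

$$\frac Ft\le C\,\frac{\sqrt{G(\tau)}+G(\tau)}\tau .$$

For $\tau\le1$ the right side is at most $C$. For $\tau\ge1$ it is at most $CG(\tau)/\tau\le C\mu^{-2}e^{\mu\tau}/\tau$. This proves (8). ∎

Both constructions below use the rotated basis of $P$ given by

$$f_1=e_1\cos\theta+e_2\sin\theta,\qquad f_2=-e_1\sin\theta+e_2\cos\theta .$$

**Theorem 2 (Alignment with a Decoy).** *For each $\mu\in(0,1]$ there is a $\tau_0(\mu)$ with the following property. Whenever $m,p,\alpha$ give $\tau\ge\tau_0$, there is a centered, $\mu$-coherent isotropic feature set, shared by queries and keys, in which $x_1,x_2,y_1$ are orthonormal and the following hold.*

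(a) *$\Omega^\star$ has rank one, its right singular vector is $\pm y_1$, and*

$$|u_1^\top x_1|=\sin\angle(u_1,x_2)\le C_\mu\tau e^{-\mu\tau}.$$

(b) *$K_\alpha(\Omega^\star)\le C\tau^{-1}e^{-(1-\mu)\tau/2}K_\alpha(0)$.*

(c) *Every $\Omega$, of any rank, with $K_\alpha(\Omega)\le2K_\alpha(\Omega^\star)$ satisfies $|x_1^\top\Omega y_1|<C_\mu\tau e^{-\mu\tau}\|\Omega y_1\|$.*

*Proof.* Put $\Gamma=e^{\mu\tau}$. The definition of $\tau$ gives

$$\Gamma\le\bar m\le1/p,\qquad\bar m\ge e^{\tau/2},\qquad\bar m^2e^{-\tau}\ge\Gamma,$$

with equality in the last relation if $\tau<\alpha$. Let $\theta=L^2/\Gamma$, where $L=L(\mu)\ge1$ is chosen in Step 2. We take $\tau_0$ large in terms of $\mu$ and $L$. In particular, we may assume $\bar m\ge32$, $2p\le1/\tau$, $\mu\tau\ge4$, $\tau\ge4L$ and $\theta\le1$.

*Construction.* Start with six *principal* pairs,

$$(1,e_1),\quad(1,e_2),\quad(1,e_3),\quad(k,\mu f_1),\quad(k,\mu f_2),\quad(4k,\mu e_3/2).$$

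For each principal pair $(n_q,\gamma_q)$, add a counterweight $(nn_q,-\gamma_q/n)$, where the integer $n\ge k$ is chosen in Step 2. Lemma 5 applies with $R_0=(1+1/n)(1+k\mu^2)$. The resulting set is centered and satisfies the hypothesis of Lemma 6.

*Step 1: heads that point toward $x_1$ have large loss.* Let $\Omega$ be any matrix, and put $u=\Omega y_1$ and $t=u^\top e_1$. We claim that there is an absolute constant $c_0>0$ such that

$$|t|\ge\tau\theta\|u\|\quad\Longrightarrow\quad K_\alpha(\Omega)\ge c_0p^2\Gamma. \tag{10}$$

Suppose first that $t\le\tau-1$. Condition on $a_1=1$ and on $b$. By centering, the conditional mean of $r$ is $(1-p)x_1$. So the conditional mean logits are $(1-p)tb_{j1}$, up to a common shift. By Jensen's inequality,

$$K_\alpha(\Omega)\ge p\,d(\alpha,(1-p)t).$$

The interval $[\tau-1,\tau]$ lies between the two arguments of $d$. On it $A''\ge cp\Gamma$, by Lemma 2(c). This gives (10).

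Now suppose that $t>\tau-1$. Since $\|f_1-e_1\|\le\theta$, we have $u^\top f_1\ge t(1-1/\tau)$. The group $(k,\mu f_1)$ has average $\mu f_1$, so one of its features $x_i$ satisfies $u^\top x_i\ge\mu t(1-1/\tau)$. Given $a_1=0$ and $a_i=1$, the teacher is uniform, and $u^\top r$ has conditional mean

$$g=(1-p)u^\top x_i-pt\ \ge\ t(\mu-1/\tau-2p)\ \ge\ (\tau-1)(\mu-2/\tau)\ \ge\ \mu\tau-3 .$$

As before, $K_\alpha(\Omega)\ge p(1-p)\,d(0,g)$. The interval $[\mu\tau-4,\mu\tau-3]$ lies in $[0,g]$, and on it $A''\ge cp\Gamma$. This proves (10).

*Step 2: a head that points toward the decoy has small loss.* Let

$$h=\min\{\alpha,\tau+L\},\qquad z=\frac{2L}{\sin\theta}\le\frac{4\Gamma}L,\qquad u=he_1-ze_2,\qquad\Omega=ue_3^\top .$$

Then $\tau\le h\le\tau+L$, and

$$u^\top f_1=h\cos\theta-2L\in[0,\tau-L],\qquad u^\top f_2\in[-(h+z),0].$$

Consider the entries $M_{il}=(u^\top x_i)(e_3^\top y_l)$ for which both features belong to principal groups. There are $(3+6k)^2$ of them. The second factor is $1$ for $y_1$, and is $\mu/2$ or $0$ otherwise. Since $h/2\le\tau-L$, each such entry other than $M_{11}=h$ lies in $[-(h+z),\,\mu(\tau-L)]$. It therefore satisfies

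$$\phi(M_{il})\le e^{-\mu L}\Gamma+h+z .$$

The squares of all remaining entries sum to at most

$$2R\|u\|^2\big((1+k\mu^2)/n+2k\varepsilon^2\big).$$

Choose $n$ large and then $\varepsilon$ small so that this is at most $1$. Since $\phi(x)\le x^2$ on $[-1,1]$, these entries contribute at most $1$ to $S=\sum_lS_l$. Hence

$$S\le C_\mu\big(e^{-\mu L}\Gamma+\Gamma/L+\tau\big),$$

with $C_\mu$ independent of $L$. For $L$ and then $\tau_0$ large, $pS\le p\Gamma\le1$, so $e^{pS_l}-1\le2pS_l$.

If $h<\alpha$, then $h=\tau+L$ and $\tau<\alpha$, so $\bar m^2e^{-h}=e^{-L}\Gamma$. Lemma 3 therefore gives

$$K_\alpha(\Omega^\star)\le K_\alpha(\Omega)\le p^2\big(2e^{-L}\Gamma+h+h^2+4S\big)<\tfrac12c_0p^2\Gamma. \tag{11}$$

The last inequality holds once $L$, and then $\tau_0$, are large enough in terms of $\mu$.

*Conclusion.* Since $\tau\theta=L^2\tau e^{-\mu\tau}$, (10) and (11) prove (c). Applying (c) to $\Omega^\star$ shows that it is nonzero. By Lemma 6 it has rank one, with left singular vector in $P$ and right singular vector $\pm e_3$. This proves (a).

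For (b), let $v_0=(1+\mu)\tau/2\le\min\{\alpha,\log\bar m\}$. By (1) and Lemma 2(c),

$$K_\alpha(0)=p\,d(\alpha,0)\ge p\int_{v_0-1}^{v_0}vA''(v)\,dv\ge cp^2\tau e^{v_0}.$$

Dividing (11) by this bound proves (b). ∎

**Corollary 1 (Worst-Case Alignment).** *Fix $\mu\in(0,1]$. For all $m\ge2$, $0<p\le3/4$ and $\alpha>0$,*

$$c_\mu(1+\tau)e^{-\mu\tau}\le\inf\operatorname{align}(\Omega^\star)\le C_\mu(1+\tau)e^{-\mu\tau}.$$

*The infimum is over all $D$, all $N\ge2D$, and all centered, $\mu$-coherent isotropic unit features.*

*Proof.* The lower bound is Theorem 1. For $\tau\ge\tau_0$, the upper bound is Theorem 2(a). For $\tau<\tau_0$, take any feature set constructed in Theorem 2, use $\operatorname{align}\le1$, and enlarge $C_\mu$. ∎

**Theorem 3 (Uncentered Features).** *Fix $m\ge2$, $0<p\le3/4$, $\alpha>0$, $\mu\in(0,1]$ and $\eta>0$. There is a $\mu$-coherent isotropic feature set, shared by queries and keys, for which $\Omega^\star$ has rank one and $|u_1^\top x_1|<\eta$.*

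*Proof.* Fix $\theta\in(0,\pi/2)$ with $\sin\theta<\eta$. For large $n$, apply Lemma 5 to the three singleton pairs together with

$$(n,\ f_1/\sqrt n),\qquad(n,\ \pm f_2/\sqrt{2n}),\qquad(n,\ \pm e_3/\sqrt{2n}).$$

Here $R_0=2$, and we take $\varepsilon$ small enough that $R\le3$. The mean query is $\bar r=p(\sqrt nf_1+e_1+e_2+e_3)$. By Lemma 6, $\Omega^\star=ue_3^\top$. We show that, as $n\to\infty$, $u^\top\bar r$ stays bounded while $\|u\|$ stays bounded away from zero.

Let $\zeta=e_3^\top\Delta$. By (2) and Jensen's inequality in $r$,

$$\log m\ge K_\alpha(0)\ge K_\alpha(\Omega^\star)\ge\tfrac19\,\mathbb E\log\cosh\big((u^\top\bar r)\zeta/2\big).$$

We have $\mathbb E\zeta^2\ge\lambda/4$, and (5) bounds $\mathbb E\zeta^4$. Since $2p\le\lambda\le3p$, inequality (4) bounds $|u^\top\bar r|$ independently of $n$.

Next, write $K_0(ue_3^\top)=\mathbb E\Psi(u^\top r)$, where

$$\Psi(g)=\mathbb E\,\mathrm{KL}\big(\text{uniform}\,\big\|\,\operatorname{sm}(g\,e_3^\top s_j)\big).$$

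The second derivative $\Psi''$ is the expected variance of the numbers $e_3^\top s_j$ under a softmax. Hence

$$0\le\Psi''\le\sum_j\operatorname{Var}(e_3^\top s_j)=mp(1-p)R\le m .$$

Let $w$ be the unit vector along the component of $e_1$ orthogonal to $\bar r$. By Lemma 1, stationarity of $K_\alpha$ in the direction $we_3^\top$ gives

$$\delta_\alpha\,p(1-p)\,w^\top e_1=\operatorname{Cov}\big(w^\top r,\Psi'(u^\top r)\big)\le m\,p(1-p)R\,\|u\| .$$

The inequality uses Cauchy–Schwarz, the fact that $\Psi'$ is $m$-Lipschitz, and $\operatorname{Cov}(r)=p(1-p)RI$. So $\|u\|\ge\delta_\alpha w^\top e_1/(3m)$.

As $n\to\infty$, we have $\|\bar r\|\to\infty$, $\bar r/\|\bar r\|\to f_1$, and $w^\top e_1\to\sin\theta>0$. Therefore $u\ne0$ for large $n$, and $u^\top f_1/\|u\|\to0$. Since $e_1=f_1\cos\theta-f_2\sin\theta$,

$$\limsup_{n\to\infty}\frac{|u^\top e_1|}{\|u\|}\le\sin\theta<\eta .\qquad ∎$$
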